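# A Short Proof of the Regret Bounds for Phased Learning in Decentralized Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several players share a set of arms whose reward distributions are unknown and differ between players, and they pay for any coordination. Nayyar, Kalathil and Jain showed that two phased policies, $\mathtt{dE^3}$ and $\mathtt{dE^3}$-$\mathtt{TS}$, have regret $O(\log T)$ when the smallest reward gap is known and $O(\log^{1+\delta}T)$ when it is not. This note derives all four bounds from one inequality, whose proof uses Hoeffding's inequality, a union bound and a geometric series. The leading terms are the original ones, and the additive constants for a known gap are smaller. The single player theorem follows from the same inequality. One detail of the original multiplayer statement, the formula for how an additive constant depends on $\delta$, is false. A counterexample and a corrected formula are given.

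## I. Introduction

In a multi-armed bandit problem, a learner chooses repeatedly among arms with unknown reward distributions. Trying an uncertain arm yields information, but it uses a time slot that could have gone to the best arm. Regret measures the total expected loss. Lai and Robbins [2] showed that it must grow at least logarithmically in the horizon $T$ for any uniformly good policy.

The multiplayer problem arises when wireless users share channels that look different to each of them. The object to be learned is then a matching of users to channels, and agreeing on a matching is itself costly. Kalathil, Nayyar and Jain [3] obtained regret $O(\log^2T)$ in this model. The same authors later reached $O(\log T)$ for a known gap and $O(\log^{1+\delta}T)$ for an unknown one [1, Theorem 2]. Their policies separate exploration from exploitation, as in [4], and rank arms by either sample means or Thompson samples [5]. Later phased policies include [6], [7] and [8]. The survey [9] covers these developments and other algorithms with stronger guarantees.

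This note reproves the theorem of [1] for the original policies and parameters. The proof is organized around a single number $Q$, the total amount by which the exploration schedule falls short of what the gap requires. Epoch $l$ then selects a suboptimal matching with probability at most $MNe^{Q-l}$, for every $l$ and for both policies. A known gap gives $Q=0$, and a growing schedule gives $Q<\infty$.

Every assertion of [1, Theorem 2] is recovered except its formula for the $T$-independent constant $B(\delta)$. That formula fails as $\delta\to0$. It becomes correct when $4/\Delta_{\min}^2$ is replaced by $12M^2/\Delta_{\min}^2$.

Section II fixes the model, and Section III compares the argument with earlier ones. Section IV states the policies and results. The whole proof of the main theorem is in Appendix A. Appendices B and C treat the single player case and the counterexample, and the main proof uses neither.

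## II. Model and problem formulation

There are $M$ players and $N\ge M$ arms. A player $i$ who is alone on arm $j$ receives a reward in $[0,1]$ with unknown mean $\mu_{i,j}$. Rewards are i.i.d. over time, and colliding players receive nothing.

A *matching* $k$ assigns distinct arms $k_1,\dots,k_M$ to the players. For an $M\times N$ array $g$, write $g(k)=\sum_i g_{i,k_i}$. Fix a matching $k^{**}$ that maximizes $\mu(k)$; it need not be unique. The *gap* of $k$ is $\mu(k^{**})-\mu(k)$. Let $\Delta_{\min}$ be the smallest positive gap and $\Delta_{\max}$ the largest, so that $0<\Delta_{\min}\le\Delta_{\max}\le M$.

The regret $\tilde{\mathcal R}(T)$ is $T\mu(k^{**})$, minus the expected total reward in the first $T$ slots, plus the cost of computation and communication. Throughout, $T\ge2$ and $u_+=\max(u,0)$. The symbol $\log$ denotes the base 2 logarithm, as the epoch count in [1] requires.

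## III. Prior work

### A. Concentration of the indices

The longest step in [1] is the tail bound for a Thompson sample. It introduces an intermediate threshold and bounds separately the deviation of the sample mean and that of the posterior draw. The second bound uses the beta–binomial identity, as in Agrawal and Goyal [10], and a comparison of binomial distribution functions.

Lemma 1 below handles both sources of randomness in one application of Hoeffding's inequality, so the threshold and the split are not needed. Its ingredients are known. The comparison of the observed successes with a second, independent Bernoulli sequence appears in Kaufmann, Korda and Munos [11, Lemma 1]. The representation of a beta variable as a uniform order statistic is the classical fact behind the beta–binomial identity.

### B. Summation over epochs

The union bound over player–arm pairs and the series $\sum_l(2/e)^l$ are taken from [1]. The underlying perturbation bound for matchings is also stated in [6, Theorem 1].

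For an unknown gap, the single player proof in [1] and the analysis in [8] locate an epoch after which concentration is strong enough, and estimate the earlier and later epochs separately. Here that step is replaced by the one-line inequality (5), which covers known and unknown gaps together. The resulting proof includes the multiplayer Thompson policy and the multiplayer unknown-gap case, which [1] leaves to analogy.

## IV. (Near-)logarithmic regret of the phased policies

### A. The policies $\mathtt{dE^3}$ and $\mathtt{dE^3}$-$\mathtt{TS}$

The parameters are a positive nondecreasing sequence $\gamma_t$ and a positive nonincreasing sequence $\epsilon_t$. Monotonicity is also assumed in the appendices of [1]. For $l\ge2$, let $t_l$ be the first slot of epoch $l$. Set $t_1=2$, which avoids evaluating $\log^{-\delta}t$ at $t=1$. Write $\gamma(l)=\gamma_{t_l}$ and $\epsilon(l)=\epsilon_{t_l}$. Epoch $l$ has three parts.

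**Exploration.** The players take turns sampling the arms, until every pair $(i,j)$ has
$$n_l=\lceil\gamma(1)+\dots+\gamma(l)\rceil$$
exploration samples in total. For an integer schedule this means $\gamma(l)$ new samples per pair, as in [1]. The ceiling gives a meaning to real schedules such as $\log^\delta t$.

**Matching.** An index $g_{i,j}$ is formed from the $n_l$ samples of each pair.

- In $\mathtt{dE^3}$, the index is their mean.
- In $\mathtt{dE^3}$-$\mathtt{TS}$, each sample $X$ is replaced by a Bernoulli$(X)$ trial. If $S$ of these trials succeed, the index is drawn from $\mathrm{Beta}(S+1,\,n_l-S+1)$.

The players then run a distributed matching routine of precision $\epsilon(l)$, such as the auction algorithm [12], on indices of precision $\epsilon(l)$. As in [1, Appendix B], this means that the output $k^*(l)$ satisfies
$$g(k^*(l))\ge\max_k g(k)-(M+1)\epsilon(l).\tag{1}$$
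Indeed, rounding to a grid of mesh $\epsilon$ changes the difference between two matchings by at most $M\epsilon$, and the routine loses at most a further $\epsilon$.

**Exploitation.** The matching $k^*(l)$ is played for $2^l$ slots.

Costs are charged as in [1]. Each exploration sample takes one slot, which costs at most $\Delta_{\max}$. The matching step costs $MN\,C(\epsilon(l))$, where $C$ is nonnegative and nonincreasing, and this charge accounts for the time the step takes.

The exploration charge bounds the true loss when waiting players occupy distinct free arms. If they stay silent instead, read $\mu(k^{**})$ for $\Delta_{\max}$ below. The proof uses $\Delta_{\max}$ only as a bound on the loss in one slot.

### B. Regret analysis

The proof quotes one result.

**Fact 1** (Hoeffding [13, Theorem 2]). *Let $Z$ be a sum of $p$ independent random variables, each confined to an interval of length $1$. Then $\mathbb P(Z-\mathbb EZ\ge u)\le e^{-2u^2/p}$ for all $u\ge0$.*

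**Theorem 1** ([1, Theorem 2], with $B(\delta)$ corrected). *The following bounds hold for both policies.*

*(i) Suppose $\Delta_{\min}$ is known. Fix $0<\epsilon<\Delta_{\min}/(M+1)$ and put $D=\Delta_{\min}-(M+1)\epsilon$. Use $\gamma=\lceil2M^2/D^2\rceil$ in $\mathtt{dE^3}$ and $\gamma=\lceil8M^2/D^2\rceil$ in $\mathtt{dE^3}$-$\mathtt{TS}$. Then*
$$\tilde{\mathcal R}(T)\le MN\Delta_{\max}\gamma\log T+MN\,C(\epsilon)\log T+4MN\Delta_{\max}.$$

*(ii) Suppose $\gamma_t\to\infty$ and $\epsilon_t\to0$. Then there is a constant $B$, independent of $T$, such that*
$$\tilde{\mathcal R}(T)\le MN\Delta_{\max}\gamma_T\log T+MN\,C(\epsilon_T)\log T+MNB.$$
*In particular, let $C(\epsilon)=1/\epsilon$, $\gamma_t=\log^\delta t$ and $\epsilon_t=\log^{-\delta}t$, with $0<\delta<1$. Then*
$$\tilde{\mathcal R}(T)\le MN(\Delta_{\max}+1)\log^{1+\delta}T+MNB(\delta),\qquad B(\delta)=b_0\,2^{l(\delta)},\tag{2}$$
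*where $b_0=4\Delta_{\max}$ and $l(\delta)=(12M^2/\Delta_{\min}^2)^{1/\delta}$.*

Appendix A contains the proof.

*Remark 1.* In part (i), the factor $4$ replaces the factors $8$ and $16$ of [1]. The proof also shows that $\gamma=\lceil4M^2/D^2\rceil$ suffices for $\mathtt{dE^3}$-$\mathtt{TS}$.

The single player policies $\mathtt{E^3}$ and $\mathtt{E^3}$-$\mathtt{TS}$ are the case $M=1$, $\epsilon_t=0$, with a constant cost $C$.

**Corollary 1** ([1, Theorem 1]). *Both single player policies satisfy*
$$\tilde{\mathcal R}(T)\le N\Delta_{\max}\gamma_T\log T+NC\log T+N\Delta_{\max}B,$$
*where*

- *$B=4$ for the constant schedules $\lceil2/\Delta_{\min}^2\rceil$ and $\lceil8/\Delta_{\min}^2\rceil$, respectively;*
- *$B$ is finite and independent of $T$ if $\gamma_t\to\infty$;*
- *$B=2^{(4/\Delta_{\min}^2)^{1/\delta}}$ if $\gamma_t=\log^\delta t$ with $0<\delta<1$.*

In [1], the multiplayer bound (2) is stated with this single player exponent and with $b_0$ independent of $\delta$. That version cannot hold.

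**Proposition 1.** *There is an instance on which no $b_0$ independent of $\delta$ and $T$ makes (2) valid for $\mathtt{dE^3}$ with $l(\delta)=(4/\Delta_{\min}^2)^{1/\delta}$. This is so for every matching routine that satisfies (1).*

These two statements are proved in Appendices B and C.

## V. Conclusion

The regret bounds of [1] are all evaluations of one inequality, (4) below. The choice of index enters through one constant in a tail bound, and knowledge of the gap enters through the shortfall $Q$. The single player formula for $B(\delta)$ does not extend to many players, although the factor $12M^2$ in the corrected formula is not claimed to be optimal.

## Appendix A. Proof of Theorem 1

Put $\kappa=2$ for $\mathtt{dE^3}$ and $\kappa=1$ for $\mathtt{dE^3}$-$\mathtt{TS}$.

**Lemma 1.** *Let $g$ be an index formed from $n$ samples of mean $\mu$, and let $a\ge0$. Each of the events $\{g\ge\mu+a\}$ and $\{g\le\mu-a\}$ has probability at most $e^{-\kappa na^2}$.*

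*Proof.* Replacing every sample $X$ by $1-X$ replaces $g$ by $1-g$ in law. It therefore suffices to treat the first event, and we may assume $\mu+a\le1$. For the sample mean, the bound is Fact 1.

For the Thompson index, $S$ is a sum of $n$ independent Bernoulli$(\mu)$ variables. Take further independent variables $U_1,\dots,U_{n+1}$, uniform on $[0,1]$. Given $S$, the $(S+1)$-th smallest of them has the beta density $(n+1)\binom nS u^S(1-u)^{n-S}$, so we may take it to be $g$. If $g\ge\mu+a$, then at most $S$ of the $U_s$ lie below $\mu+a$, and hence
$$Z:=S-\sum_{s=1}^n\mathbf 1\{U_s<\mu+a\}\ge0.$$
Since $\mathbb EZ=-na$, Fact 1 with $p=2n$ gives $\mathbb P(Z\ge0)\le e^{-na^2}$. ∎

Define the error tolerated in epoch $l$ and the total shortfall of the schedule by
$$a_l=\frac{\big(\Delta_{\min}-(M+1)\epsilon(l)\big)_+}{2M},\qquad Q=\sum_{m\ge1}\big(1-\kappa\gamma(m)a_m^2\big)_+.\tag{3}$$
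We show that every schedule satisfies
$$\tilde{\mathcal R}(T)\le MN\big(\Delta_{\max}\gamma_T+C(\epsilon_T)\big)\log T+MN\Delta_{\max}(1+3e^Q).\tag{4}$$

Since $a_l$ is nondecreasing in $l$,
$$\kappa n_la_l^2\ \ge\ \sum_{m\le l}\kappa\gamma(m)a_m^2\ \ge\ l-Q.\tag{5}$$

Suppose that $a_l>0$ and that $k=k^*(l)$ is suboptimal. By (1), the index errors $\xi=g-\mu$ of epoch $l$ satisfy $\xi(k)-\xi(k^{**})\ge2Ma_l$. Some player $i$ therefore has $\xi_{i,k_i}-\xi_{i,k_i^{**}}\ge2a_l$, and in particular $k_i\ne k_i^{**}$. So either a pair outside $k^{**}$ has error at least $a_l$, or a pair in $k^{**}$ has error at most $-a_l$. This is one tail event for each of the $MN$ pairs. By Lemma 1 and (5),
$$\mathbb P\big(k^*(l)\text{ is suboptimal}\big)\le MNe^{-\kappa n_la_l^2}\le MNe^{Q-l}.\tag{6}$$
The first inequality is trivial when $a_l=0$, so (6) holds for every $l$.

An epoch $l\ge2$ is preceded by $2^l-2$ exploitation slots and at least one exploration slot. Thus $t_l\ge2^l$ for all $l$, and the number $L$ of epochs begun by time $T$ is at most $\log T$. Charging each of them in full gives
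$$\tilde{\mathcal R}(T)\le MN\Delta_{\max}n_L+MN\,C(\epsilon_T)L+\Delta_{\max}\sum_{l\ge1}2^l\,MNe^{Q-l}.$$
Since $n_L\le\gamma_T\log T+1$ and $\sum_{l\ge1}(2/e)^l=2/(e-2)<3$, inequality (4) follows. It remains to evaluate $Q$.

### A. Known gap

Here $a_m=D/(2M)$, and the stated values of $\gamma$ give $\kappa\gamma a_m^2\ge1$ for both policies. Hence $Q=0$, and (4) is part (i).

### B. Unknown gap

Here $\gamma(m)\to\infty$ and $a_m\to\Delta_{\min}/(2M)>0$, so only finitely many terms of $Q$ are nonzero. This gives part (ii) with $B=\Delta_{\max}(1+3e^Q)$. The value of $B$ for $\kappa=1$ serves both policies.

For the logarithmic schedule, $t_m\ge2^m$ gives $\gamma(m)=1/\epsilon(m)\ge m^\delta$. Put $x=M/\Delta_{\min}\ge1$. If $m^\delta\ge8x^2$, then
$$(M+1)\epsilon(m)\le\frac{2M}{8x^2}\le\frac{\Delta_{\min}}4,\qquad\text{so}\qquad\gamma(m)a_m^2\ge8x^2\Big(\frac3{8x}\Big)^2>1.$$
Such $m$ contribute nothing to $Q$, and every other $m$ contributes at most $1$. Therefore $Q\le(8x^2)^{1/\delta}\le\frac23\,l(\delta)$. Since $e^{2/3}<2$, we get $1+3e^Q\le4\cdot2^{l(\delta)}$, and (4) gives (2). ∎

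## Appendix B. Proof of Corollary 1

The proof of (4) also allows $\epsilon_t=0$. With $M=1$ we have $a_m=\Delta_{\min}/2$, and we may take $B=1+3e^Q$. The first two cases are again $Q=0$ and $Q<\infty$.

In the third case, put $\lambda=(4/\Delta_{\min}^2)^{1/\delta}\ge4$. Then $\kappa\gamma(m)a_m^2\ge(m/\lambda)^\delta\ge\min(1,m/\lambda)$. By convexity of $u\mapsto(1-u/\lambda)_+$,
$$Q\le\sum_{m\ge1}\Big(1-\frac m\lambda\Big)_+\le\int_{1/2}^\infty\Big(1-\frac u\lambda\Big)_+du=\frac\lambda2-\frac12+\frac1{8\lambda}\le\frac\lambda2-\frac{15}{32}.$$
Hence $1+3e^Q\le(e^{-2}+3e^{-15/32})e^{\lambda/2}<2.1\,e^{\lambda/2}$. This is less than $2^\lambda$, because $(2/\sqrt e)^\lambda\ge16/e^2>2.1$. ∎

## Appendix C. Proof of Proposition 1

Let $M=N=999$ and $\Delta=1/100$. Player $i$ receives the constant reward $\frac12+\frac\Delta M$ from arm $i$, independent Bernoulli$(\frac12)$ rewards from arm $i+1$ (modulo $M$), and zero from all other arms. The identity matching is optimal, and the cyclic shift has gap $\Delta$. Every other matching uses a pair with zero reward, so its gap exceeds $\frac12$. Thus $\Delta_{\min}=\Delta$.

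Put $K=10^5$, $\delta=1/r$ and $l=K^r$, and let the integer $r$ tend to infinity. Let $T$ be the last slot of epoch $l$, and write $n=n_l$. From $2^l\le T\le2^{l+1}+MN(\log^2T+1)$ we get $\log T\le l+2$ for large $r$. Hence $\gamma_T\to K$, and for large $r$,
$$100\le n\le(K+1)l,\qquad(M+1)\epsilon(l)\le(M+1)/K=\Delta.$$

In epoch $l$, the total index of the identity is $M/2+\Delta$. That of the shift is $Z/n$, where $Z\sim\mathrm{Bin}(Mn,\frac12)$. Set $z=\lfloor n(M/2+2\Delta)\rfloor+1$. If $Z=z$, the shift beats the identity by more than $\Delta$, so (1) forces a suboptimal output.

Let $q=z/(Mn)$, so that $0<2q-1\le6\Delta/M$. The value $z$ is a mode of $\mathrm{Bin}(Mn,q)$, so it has probability at least $1/(Mn+1)$ under that law. Changing the parameter from $q$ to $\frac12$ multiplies this probability by $e^{-Mnd}$, where
$$d=q\ln(2q)+(1-q)\ln(2-2q)\le(2q-1)^2$$
by $\ln u\le u-1$. Thus $Mnd\le36n\Delta^2/M<0.37\,l$. All contributions to the regret are nonnegative, so the exploitation phase of epoch $l$ alone gives
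$$\tilde{\mathcal R}(T)\ge\frac{\Delta\,2^le^{-0.37l}}{Mn+1}\ge e^{0.3l}$$
for large $r$.

On the other hand, $(4/\Delta_{\min}^2)^{1/\delta}=(0.4)^r\,l=o(l)$. With this exponent and any fixed $b_0$, the right side of (2) is $O(l^2)+MNb_0\,2^{o(l)}$. This is smaller than $e^{0.3l}$ for large $r$. ∎
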